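# Penalized Inference in Structured Instances with Noisy Categorical Observations: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the recovery of a $k$-valued labeling of a graph from noisy node labels and noisy equality tests on the edges. Heidari, Ilyas and Rekatsinas (2019) state a Hamming error of $\tilde O(k\log k\cdot p^{\lceil \mathrm{mincut}^*/2\rceil}n)$ for graphs of low treewidth. We show that for every $k\ge3$ no algorithm achieves this for all labelings. We then give a short proof of a corrected theorem that holds for all $k$ and all labelings. It gives the stated rate in full for $k=2$. For larger $k$ it gives that rate, without the factor $k$, under two conditions that the published proof takes for granted. The decoder is a single penalized minimization, and its analysis needs only Markov's inequality and Hoeffding's lemma.

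## 1 INTRODUCTION

Many prediction tasks supply two kinds of evidence about the nodes of a graph: unreliable labels, and more reliable comparisons between neighbors. Globerson et al. (2015) determined how well these can be combined for binary labels on grids. Foster et al. (2018) treated binary labels on graphs with a good tree decomposition. Heidari et al. (2019), henceforth HIR, adapted that argument to $k$ labels. Their main theorem (Theorem 2 there) asserts that, with high probability,

$$
Hd(\hat Y,Y)\le \tilde O\big(k\log k\cdot p^{\lceil \mathrm{mincut}^*(G)/2\rceil}n\big)\le \tilde O\big(k\log k\cdot p^{\lceil \Delta/2\rceil}n\big).\tag{1}
$$

Here $Hd$ is Hamming distance, $p$ is the edge noise, $\mathrm{mincut}^*(G)$ measures local connectivity, and $\Delta$ is the maximum degree.

**Problem and Challenges.** Our aim is a simple proof of (1), but (1) is false as written, so it must first be corrected.

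First, a wrong labeling need not change any comparison. On a three-node path, $(1,2,1)$ and $(1,2,3)$ give the same answer on both edges. This contradicts the swapping lemma of HIR (their Lemma 6), and it leads to counterexamples for every $k\ge3$.

Second, $\mathrm{mincut}^*(G)\le\Delta$, so the last inequality in (1) points the wrong way. In Foster et al., the letter $\Delta$ denotes a lower bound on $\mathrm{mincut}^*$.

**Contributions.** Theorem 2 bounds the error for every $k$ and every $Y$, and Corollary 1 derives the first rate in (1) from it. Theorem 3 shows that the corrections are forced, whatever the algorithm. Our decoder differs from that of HIR, which as printed fails even for $k=2$ (Section 5.3).

The simplest earlier proof that we know is that of Foster et al. for $k=2$. It uses the entropy method, a second decoding problem over the signs of the bags, a count of a hypothesis class, a fast-rate bound for empirical risk minimization, and a conversion of excess risk into Hamming error. HIR follow the same route and add label permutations. We replace these steps by Lemmas 1–4, each proved in a few lines.

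The ingredients have precedents. Decoding inside extended bags is due to Foster et al., and the "half the edges are bad" argument to Globerson et al. Lemma 1 is a form of the minimum description length bound of Barron and Cover (1991); see also Brinda and Klusowski (2018). Lemma 4 uses the coloring method of Janson (2004). Definition 1 is analogous to the partial distances used for polar codes (Korada et al., 2010). Our own contributions are the penalty that connects these ideas, the corrected statement, and the categorical counterexamples.

## 2 PRELIMINARIES

**Uniform Noise Model.** Let $G=(V,E)$ be connected, with $n\ge2$ nodes and $m$ edges, and fix an unknown $Y\in[k]^V$. The *sign* of an edge $uv$ under a labeling $y$ is $+1$ if $y_u=y_v$ and $-1$ otherwise. Let $0\le p<q<1/2$. We receive the following independent observations.

- For each edge $e$, $X_e$ is its sign under $Y$, reversed with probability $p$. Reversed edges are called *bad*.
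- For each node $v$, $Z_v$ equals $Y_v$ with probability $1-q$, and each other label with probability $q/(k-1)$.

Put $\gamma=1-\frac{kq}{k-1}$, so that $\gamma\ge1-2q>0$.

**Tree Decompositions.** Fix a rooted tree decomposition in which no bag is contained in an adjacent bag. List its bags $W_1,\dots,W_b$ with parents before children. The *anchor* of bag $i$ is

$$A_i=W_i\cap(W_1\cup\dots\cup W_{i-1}).$$

The sets $W_i\setminus A_i$ are nonempty and partition $V$, so $b\le n$. Since $G$ is connected, $A_i\ne\emptyset$ for $i\ge2$.

Each bag has an extension $W_i^*\supseteq W_i$. HIR add the neighbors of $W_i$, but any choice is allowed here. Let $E_i$ be the set of edges inside $W_i^*$, and put

$$w=\max_i|W_i|,\qquad m^*=\max_i|E_i|,\qquad D=\max_{e\in E}|\{i:e\in E_i\}|.$$

Let $\mathrm{mincut}^*(W_i)$ be the least number of edges of $E_i$ leaving a set $S\subset W_i^*$ that contains some but not all of $W_i$. Let $\mathrm{mincut}^*(G)=\min_i\mathrm{mincut}^*(W_i)$. Counting only edges inside $W_i$ would weaken our upper bounds, and our counterexamples hold under either convention.

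As in both earlier proofs, $\tilde O$ treats $q,w,m^*,D$ as constants and hides multiplicative and additive terms polylogarithmic in $n$. "With high probability" means with probability $1-O(1/n)$.

**Two Inequalities.** Hoeffding's lemma (1963) says that $\mathbb E e^{s\xi}\le e^{s\mathbb E\xi+s^2/2}$ for $\xi\in[-1,1]$ and real $s$. Also, an indicator $J$ satisfies $\mathbb Ee^J=1+(e-1)\mathbb EJ\le e^{2\mathbb EJ}$. Hence a sum $K$ of independent indicators satisfies

$$\mathbb E\,e^{K-2\mathbb EK}\le1.\tag{2}$$

By Markov's inequality, $K\le2\mathbb EK+\ln(1/\delta)$ with probability at least $1-\delta$.

## 3 APPROACH OVERVIEW

We use $X$ to assign a penalty $\mathrm{pen}(y)\in[0,\infty]$ to each labeling, and return

$$\hat Y\in\arg\min_{y\in[k]^V}\ \big\{\gamma\,Hd(y,Z)+\mathrm{pen}(y)\big\}.\tag{3}$$

If few labelings are cheap, the error is controlled by the penalty of the truth.

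**Lemma 1.** *Fix a penalty with $\mathrm{pen}(Y)<\infty$ and $\sum_y e^{-\mathrm{pen}(y)}\le e$. With probability at least $1-\delta$ over $Z$,*

$$Hd(\hat Y,Y)\le\frac{2}{\gamma^2}\Big(\mathrm{pen}(Y)+\ln\frac e\delta\Big).$$

Since $X$ and $Z$ are independent, the lemma applies conditionally on $X$. To build a penalty, we predict each part of a labeling from $X$ and the earlier parts, and charge for each wrong prediction.

## 4 RECOVERY IN TREES

Trees illustrate the method; the main theorem does not depend on this section. Predict label $1$ at the root. At a node $v$ with parent $u$, predict $y_u$ if $X_{uv}=+1$, and $y_u+1$ modulo $k$ otherwise. Charge $\ln(nk)$ for each node at which $y$ differs from the prediction.

**Theorem 1.** *Let $G$ be a tree, and let $\beta(Y)$ count the edges of sign $-1$ under $Y$. With high probability, (3) has error $\tilde O(pn)$ if $k=2$, and $\tilde O(\log k\cdot(pn+\beta(Y)))$ for every $k$.*

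The tree theorem of HIR omits $\beta(Y)$. Theorem 3(a) shows that this term cannot be deleted when $k\ge3$.

## 5 RECOVERY IN GENERAL GRAPHS

### 5.1 A Penalized Decoder

**Local Predictions.** For $a\in[k]^{A_i}$, consider the labelings of $W_i^*$ that extend $a$. Choose one whose signs disagree with $X$ on the fewest edges of $E_i$, breaking ties lexicographically. Let $f_i(a)$ be its restriction to $W_i$.

**The Global Labeling.** Say that $y\in[k]^V$ *deviates at $i$* if $y|_{W_i}\ne f_i(y|_{A_i})$. Let $N(y)$ be the number of such $i$. The decoder is (3) with

$$\mathrm{pen}(y)=N(y)\,\ln(nk^w).\tag{4}$$

The table $f_i$ is found by enumerating $k^{|W_i^*|}$ labelings. Every term of the objective involves the labels of a single bag, so standard dynamic programming over the decomposition minimizes it. For fixed $k$, the running time is linear in $n$ when the extended bags have bounded size, and polynomial when they have size $O(\log n)$. The decoder does not need to know $p$.

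### 5.2 A Corrected Bound for Low Treewidth Graphs

The following quantity takes the place of the minimum cut.

**Definition 1.** The *anchored distance* $d_i(Y)$ is the least number of edges of $E_i$ on which $y$ and $Y$ have different signs. The minimum is over labelings $y$ of $W_i^*$ that agree with $Y$ on $A_i$ but not on all of $W_i$.

**Theorem 2 (Main Theorem).** *Let $k\ge2$, $Y\in[k]^V$ and $\delta\in(0,1)$. Put $r_i=\lceil d_i(Y)/2\rceil$, and read $p^0$ as $1$. With probability at least $1-\delta$, the decoder (3)–(4) satisfies*

$$
Hd(\hat Y,Y)\le\frac2{\gamma^2}\left[\ln(nk^w)\left(2\sum_{i=1}^b\binom{m^*}{r_i}p^{r_i}+Dm^*\ln\frac2\delta\right)+\ln\frac{2e}\delta\right].
$$

*In particular, if $d_i(Y)\ge\mathrm{mincut}^*(G)$ for all but $B$ bags, then with high probability*

$$Hd(\hat Y,Y)\le\tilde O\Big(\log k\cdot\big(p^{\lceil\mathrm{mincut}^*(G)/2\rceil}n+B\big)\Big).$$

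The theorem follows by substituting three facts into Lemma 1.

**Lemma 2.** *For every $X$, the penalty (4) satisfies $\sum_ye^{-\mathrm{pen}(y)}\le e$.*

**Lemma 3.** *The probability that $Y$ deviates at $i$ is at most $\binom{m^*}{r_i}p^{r_i}$.*

**Lemma 4.** *With probability at least $1-\delta$, $N(Y)\le2\,\mathbb EN(Y)+Dm^*\ln(1/\delta)$.*

We next compare anchored distances with cuts.

**Corollary 1.** *For $i\ge2$, each of the following implies $d_i(Y)\ge\mathrm{mincut}^*(W_i)$.*

- *(a) $k=2$.*
- *(b) $Y$ is constant on $W_i^*$.*
- *(c) $Y$ uses at least $k-1$ labels on $A_i$. Moreover, every labeling of $W_i^*$ that is not a label permutation of $Y$ on $W_i$ changes at least $\mathrm{mincut}^*(W_i)$ signs in $E_i$.*

*If every non-root bag satisfies one of these, then with high probability*

$$Hd(\hat Y,Y)\le\tilde O\Big(\log k\sum_ip^{\lceil\mathrm{mincut}^*(W_i)/2\rceil}\Big)\le\tilde O\big(\log k\cdot p^{\lceil\mathrm{mincut}^*(G)/2\rceil}n\big).$$

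**Discussion.** Case (a) gives the first rate in (1) for every binary labeling, together with the finer bag-by-bag rate of Foster et al.

Case (c) makes explicit two properties that HIR use. Their Lemma 7 treats every wrong local labeling as changing as many signs as a cut. Their count of hypotheses treats the permutation of a bag as determined by that of a neighbor.

Theorem 2 also applies outside these cases. Suppose that, for each $i\ge2$, every node of $W_i\setminus A_i$ has at least $t$ neighbors of each label in $A_i$. Relabeling such a node changes at least $2t$ signs, so the error is $\tilde O(\log k\cdot p^tn)$.

### 5.3 Why the Statement Must Change

Call $Y$ *identifiable* if its signs determine it up to a permutation of the labels. The theorem of HIR does not assume this, but their informal overview can be read as doing so. We cover both readings.

**Theorem 3.** *In each setting below, for every algorithm there is a $Y$ on which the error is at least $t$ with probability at least $1-e^{-t/4}$.*

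- *(a) $k\ge3$, the graph and $p$ are arbitrary, and $t=qn/(4w)$.*
- *(b) $k\ge2$, $G$ is a path with one leaf attached to each node, and $t=pqn/4$.*
- *(c) $s\ge k\ge3$, $2s$ divides $n$, $G$ joins $u,v\in[n]$ when $1\le|u-v|\le s$, and $t=pqn/(4s)$. Here $Y$ can be taken identifiable.*

To compare with (1), fix $k,q,s$ and take $p=n^{-1/4}$.

- On a path, (1) promises $\tilde O(n^{3/4})$, while (a) gives $\Omega(n)$. So (1) fails for every $k\ge3$.
- In (b), $\Delta=3$. The degree form of (1) promises $\tilde O(n^{1/2})$, while the error is $\Omega(n^{3/4})$. So that form fails even for $k=2$.
- In (c), the bags $\{i,\dots,i+s\}$ are cliques, so $\mathrm{mincut}^*(G)\ge s\ge3$. Again (1) promises $\tilde O(n^{1/2})$, while the error is $\Omega(n^{3/4})$. So identifiability does not repair (1).

Identifiability does guarantee exponent one, which by (c) is the best possible in general.

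**Proposition 1.** *There is a decoder, not necessarily efficient, whose error on every identifiable $Y$ is $\tilde O(k\log k+pm)$ with high probability.*

Since $m\le wn$, this gives the first rate in (1) for identifiable labelings when $\mathrm{mincut}^*(G)\le2$ and $p\ge1/n$.

**The Published Decoder.** As printed, Algorithm 4 of HIR requires adjacent bags to agree after relabeling exactly when they agreed before, with at most $L_n$ exceptions. Take a path with its edges as bags, $k=2$ and $p=0$, so that $L_n=O(\log n)$. Each local labeling is $Y$ or its mirror image, chosen by a vote of at most four nodes. Four correct node observations followed by four incorrect ones therefore create a conflict between adjacent bags.

With high probability there are $\Omega(n)$ disjoint such runs, and all but $L_n$ of the conflicts survive. Each survivor mislabels the shared node with probability $1/2$. The constraint may be a misprint, but Theorem 3 applies to any repair of it.

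## 6 CONCLUSION

The error of the penalized decoder is, up to logarithms, at most the number of bags in which the edges mispredict the truth. For binary labels this number is governed by cuts, which gives the published rate. For three or more labels it depends on the labeling, and Theorem 3 shows that such a dependence is unavoidable. We have assumed that the local problems are solved exactly, and we make no claim about approximating them by correlation clustering.

## 7 ANALYSIS FOR THE UPPER BOUNDS

Sections 7.1–7.5 are the complete proof of the main theorem.

### 7.1 Proof of Lemma 1

Fix $y$ with finite penalty, and let $\xi_v=\mathbb 1\{Z_v=y_v\}-\mathbb 1\{Z_v=Y_v\}$. These variables are independent and sum to $Hd(Y,Z)-Hd(y,Z)$. If $y_v=Y_v$, then $\xi_v=0$. Otherwise $\mathbb E\xi_v=\frac q{k-1}-(1-q)=-\gamma$, and Hoeffding's lemma gives $\mathbb Ee^{\gamma\xi_v}\le e^{-\gamma^2/2}$.

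If $\hat Y=y$, then $\gamma\sum_v\xi_v\ge\mathrm{pen}(y)-\mathrm{pen}(Y)$. By Markov's inequality,

$$\mathbb P(\hat Y=y)\le e^{\mathrm{pen}(Y)-\mathrm{pen}(y)}\,e^{-\gamma^2Hd(y,Y)/2}.$$

Summing over all $y$ with $Hd(y,Y)>t$ gives

$$\mathbb P\big(Hd(\hat Y,Y)>t\big)\le e^{1+\mathrm{pen}(Y)-\gamma^2t/2}.$$

Choose $t$ so that the right side equals $\delta$. ∎

### 7.2 Proof of Lemma 2

Choose $y$ one bag at a time. At step $i$ the labels on $A_i$ are already fixed, and there are at most $k^w$ ways to complete $W_i$. Exactly one follows the prediction, and it contributes a factor $1$ to $e^{-\mathrm{pen}(y)}$. Each other completion contributes $1/(nk^w)$. The sum is therefore at most $(1+1/n)^b\le e$. ∎

### 7.3 Proof of Lemma 3

Suppose $Y$ deviates at $i$, and let $y$ be the labeling of $W_i^*$ chosen in the definition of $f_i(Y|_{A_i})$. It agrees with $Y$ on $A_i$ but not on $W_i$, so their signs differ on at least $d_i(Y)$ edges of $E_i$. At least half of the edges where they differ are bad, since otherwise $Y$ would fit $X$ better than $y$. Thus $E_i$ contains at least $r_i$ bad edges. A union bound over the $r_i$-element subsets of $E_i$ finishes the proof. ∎

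### 7.4 Proof of Lemma 4

Whether $Y$ deviates at $i$ depends only on $X|_{E_i}$. Each $E_i$ meets $E_j$ for fewer than $\chi=Dm^*$ indices $j\ne i$. Greedy coloring therefore splits the bags into $\chi$ classes, within each of which the sets $E_i$ are disjoint.

The number $N_c$ of deviations in class $c$ is a sum of independent indicators. By convexity and (2),

$$\mathbb E\exp\frac{N(Y)-2\mathbb EN(Y)}{\chi}\le\frac1\chi\sum_{c=1}^{\chi}\mathbb E\,e^{N_c-2\mathbb EN_c}\le1.$$

Apply Markov's inequality. ∎

### 7.5 Proof of Theorem 2

By Lemmas 3 and 4, with probability at least $1-\delta/2$ over $X$,

$$N(Y)\le2\sum_i\binom{m^*}{r_i}p^{r_i}+Dm^*\ln\frac2\delta.$$

For each $X$, Lemma 2 allows us to apply Lemma 1 with failure probability $\delta/2$. Together these give the first bound. For the second, take $\delta=1/n$ and note that the sum over $i$ is at most $2^{m^*}\big(p^{\lceil\mathrm{mincut}^*(G)/2\rceil}n+B\big)$. ∎

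### 7.6 Proof of Corollary 1

Let $y$ be as in Definition 1, and put $S=\{v\in W_i^*:y_v\ne Y_v\}$. This set meets $W_i$ and misses the nonempty set $A_i$. So at least $\mathrm{mincut}^*(W_i)$ edges of $E_i$ leave it. In cases (a) and (b), every such edge changes sign.

In case (c), suppose that $y=\pi\circ Y$ on $W_i$ for a permutation $\pi$. Since $y=Y$ on $A_i$, the permutation fixes $k-1$ labels and is the identity. This contradicts the choice of $y$. Hence $y$ changes at least $\mathrm{mincut}^*(W_i)$ signs.

Now apply Theorem 2. The root contributes only a bounded term to the sum. ∎

### 7.7 Proof of Theorem 1

Choosing labels from the root downward gives $\sum_ye^{-\mathrm{pen}(y)}=(1+\frac{k-1}{nk})^n\le e$. The truth is charged at a non-root node only if the edge to its parent is bad or has true sign $-1$. When $k=2$, it is charged only if that edge is bad. By (2), with high probability there are at most $2pn+\ln n$ bad edges. Apply Lemma 1. ∎

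### 7.8 Proof of Proposition 1

Let $h(y)$ count the edges whose sign under $y$ differs from $X$. Set $\mathrm{pen}(y)=\ln k!+h(y)\ln m$ for identifiable $y$, and $\mathrm{pen}(y)=\infty$ otherwise. Each sign pattern comes from at most $k!$ identifiable labelings, so $\sum_ye^{-\mathrm{pen}(y)}\le(1+1/m)^m\le e$. By (2), $h(Y)\le2pm+\ln n$ with high probability. Apply Lemma 1. ∎

## 8 ANALYSIS FOR THE LOWER BOUNDS

### 8.1 Proof of Theorem 3

We use the standard reduction to independent two-point tests (Assouad, 1983). Part (b) is essentially the degree lower bound of Foster et al.

Take an independent set $I$ and two labels $a\ne a'$. Fix $Y$ outside $I$, and draw $Y_v\in\{a,a'\}$ uniformly and independently for $v\in I$. Call an edge at $v\in I$ *informative* if its other endpoint has label $a$ or $a'$. Let $O_v$ consist of $Z_v$ and the observations on the informative edges at $v$. These groups are disjoint, and all other observations are independent of $Y|_I$.

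Let $P$ and $P'$ be the laws of $O_v$ under the two labels, and call $\sum_o\min(P(o),P'(o))$ their *overlap*. For $Z_v$ alone the overlap is at least $q$. For one informative edge it is $2p$, and for two it is $p^2+2p(1-p)+p^2=2p$. The overlap of product laws is at least the product of the overlaps. So every $O_v$ has overlap at least $\omega$, where we may take

- $\omega=q$ if there are no informative edges;
- $\omega=2pq$ if each $v\in I$ has at most two.

We can therefore generate $O_v$ as follows. With probability $\omega$, independently of $Y_v$, declare $v$ *erased* and draw $O_v$ from the law proportional to $\min(P,P')$. Otherwise draw it from the normalized remainder of its law.

Given the erased set and all observations, the labels of erased nodes are still independent and uniform. The error of any algorithm thus stochastically dominates $\mathrm{Bin}(|I|,\omega/2)$. Chernoff's bound says that a binomial variable of mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. So for any $t\le\omega|I|/4$, the error is at least $t$ with probability at least $1-e^{-t/4}$. By averaging, the same holds for some fixed $Y$. It remains to choose $I$ and the fixed labels.

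**(a)** A graph with bags of size at most $w$ is $w$-colorable, so it has an independent set $I$ with $|I|\ge n/w$. Give all other nodes label $3$ and take $\{a,a'\}=\{1,2\}$. No edge is informative.

**(b)** Let $I$ be the $n/2$ attached leaves. Give the path label $1$ and take $\{a,a'\}=\{1,2\}$. Each leaf has one informative edge.

**(c)** Let $I$ be the $n/(2s)$ multiples of $2s$, and take $\{a,a'\}=\{1,k\}$. For $1\le j\le k-2$, give label $j$ to the nodes congruent to $j$ modulo $s$. Give label $k-1$ to all remaining nodes outside $I$. An informative edge at $v\in I$ can lead only to $v-s+1$ or $v+1$.

We check that every resulting $Y$ is identifiable. Each residue class modulo $s$ induces a path, and every node has a neighbor in each residue class other than its own. For $j\le k-1$, the nodes labeled $j$ include the whole residue class $j$, so they induce a connected subgraph.

A labeling with the same signs as $Y$ is therefore constant on each of these $k-1$ sets. Its values on them are distinct, because the nodes $1,\dots,k-1$ form a clique. Finally, a node with $Y_v=k$ has a neighbor in each of these sets, so it must receive the one remaining label. ∎
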